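\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{A Short Tracking Proof for Time-Varying Command Filtered Backstepping With Dominated Filter Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ye and Song's backstepping design with time-varying command filters keeps all signals bounded, brings the tracking error into a computable set at a prescribed time, and then drives it to zero, provided that the compensator gains dominate the filter errors. In this paper, we derive all three conclusions from one differential inequality, integrated once. The proof needs no recursion over the design steps, no separate treatment of two time intervals, and no appeal to Barbalat's lemma. The condition on the gains is the one used in the original proof, although the original statement omits it. Examples show that the theorem is false without it, and that the original formula for the residual set needs correction.
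\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ommand} filters spare the designer the repeated differentiation of virtual controls that backstepping \cite{KKK} requires. Dynamic surface control \cite{Swaroop} takes these derivatives from first-order filters, and Farrell \emph{et al.} \cite{Farrell} use a compensator to account for the filter errors. Yu, Shi and Zhao \cite{Yu} gave a finite-time version of that scheme.

Ye and Song \cite{YS} equipped the filter, the compensator and the controller with a bounded form of the prescribed-time gain of \cite{Song}, and obtained zero-error tracking. Their Theorem 1 is proved with an $n$-step Lyapunov recursion for the compensated errors and a separate proposition for the compensator. Both rely on a convergence result that treats the times before and after the prescribed instant separately, using a lemma from \cite{Song} and Barbalat's lemma. Two residual sets are then estimated and added. We know of no other proof of that theorem. The recent analysis of a related adaptive design \cite{Golestani} also proceeds step by step and over two time intervals.

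Our starting point is that the compensator and the compensated error are driven by the same matrix, whose symmetric part is diagonal and negative, so they can be estimated together. The ingredients are known. The diagonal plus skew-symmetric form of a backstepping error system is classical \cite{KKK}. Wang \emph{et al.} \cite{Wang} use this form, and also a joint quadratic function of compensated errors and compensator states, to prove boundedness for a different command filtered controller. Inequality (\ref{soft}) below is Lemma 1 of \cite{YS}, attributed there to \cite{Huang}, and we reprove it in one line. Splitting a convolution at $t/2$ is a textbook device. The contributions are the following:
\begin{itemize}
\item Theorem 1 of \cite{YS} is given a self-contained proof from a single estimate, for the same plants and controller, and under the filter error condition used in \cite{YS} (Assumption~\ref{a3} below).
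\item The same estimate gives global existence and an explicit residual set that is valid at all times from the prescribed one onward.
\item Counterexamples show that the filter error condition cannot be dropped and that the radius printed in \cite{YS} does not hold in general.
\end{itemize}

\section{Problem Formulation}
The plant is
\begin{equation}\label{plant}
\dot x_i=g_i(x,t)x_{i+1}+f_i(x,t),\quad i=1,\dots,n,
\end{equation}
with state $x=[x_1,\dots,x_n]^\top$ and input $x_{n+1}=u$. Given a reference $x_d$ and a time $T>0$, the error $x_1-x_d$ should lie in a computable set for $t\ge T$ and tend to zero, while every signal stays bounded.

\begin{assumption}\label{a1}
The signals $x_d$ and $\dot x_d$ are continuous and bounded.
\end{assumption}

\begin{assumption}\label{a2}
The functions $f_i$, $g_i$ and $1/g_i$ are continuous and bounded.
\end{assumption}

\begin{remark}
These conditions follow from Assumptions 1--3 of \cite{YS}. The conditions imposed there on $\dot f_i$ and $\dot g_i$ are not needed.
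\end{remark}

For $\epsilon>0$, the time-varying gain is
\begin{equation}
\mu(t)=\frac{T+\epsilon}{T+\epsilon-\min\{t,T\}},
\end{equation}
so that $1\le\mu\le\bar\mu:=1+T/\epsilon$. Let $\sigma_1,\dots,\sigma_n$ be positive, continuous and integrable on $[0,\infty)$. The softened sign functions are
\[
\phi_i(y)=y\big/\sqrt{y^2+\sigma_i(t)^2}.
\]
Clearly $|\phi_i|\le1$ and $y\phi_i(y)\ge0$. Since $\sqrt{y^2+\sigma_i^2}\le|y|+\sigma_i$, we also have
\begin{equation}\label{soft}
|y|-y\phi_i(y)=|\phi_i(y)|\Big(\sqrt{y^2+\sigma_i^2}-|y|\Big)\le\sigma_i.
\end{equation}

\section{Main Results}
We first recall the design of \cite{YS}. Its parameters $\delta_i,k_i,l_i$ are positive constants.

\subsection{Command filter}
For $i=1,\dots,n-1$, the virtual control $\alpha_i$ is filtered by
\begin{equation}\label{filter}
\delta_i\dot{\hat\alpha}_i=-\mu e_i,\quad e_i:=\hat\alpha_i-\alpha_i,\quad e_i(0)=0.
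\end{equation}
We put $\hat\alpha_0=x_d$. The input is applied unfiltered, so we put $e_n=0$.

\subsection{Error compensator}
Define the $n\times n$ matrix $A=A(x,t)$ by
\[
(Aw)_i=-k_i\mu w_i+g_iw_{i+1}-g_{i-1}w_{i-1}.
\]
Here $g_0=0$, and components of $w$ with index $0$ or $n+1$ are zero. The compensator is
\begin{equation}\label{comp}
\dot\zeta_i=(A\zeta)_i+g_ie_i-l_i\phi_i(\zeta_i),\quad\zeta(0)=0.
\end{equation}

\subsection{Controller and closed-loop analysis}
The tracking errors and the compensated errors are
\[
z_i=x_i-\hat\alpha_{i-1},\quad s_i=z_i-\zeta_i,\quad i=1,\dots,n,
\]
and we set $z_0=z_{n+1}=0$. The control is $u=\alpha_n$, where\footnote{The factor $1/g_2$ in the formula for $\alpha_i$ in \cite[(13)]{YS} is a misprint for $1/g_i$. All references to \cite{YS} are to its arXiv version.}
\begin{equation}\label{control}
\begin{aligned}
g_i\alpha_i={}&-k_i\mu z_i+\dot{\hat\alpha}_{i-1}-f_i-g_{i-1}z_{i-1}\\
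&-l_i\phi_i(\zeta_i)-\phi_i(s_i).
\end{aligned}
\end{equation}
The closed loop is a differential equation in $(x,\hat\alpha,\zeta)$ with continuous right-hand side. Fix any maximal solution.

\begin{assumption}\label{a3}
There are constants $\tau_i$ such that, along the solution, $|e_i|\le\tau_i$ and $|g_i|\tau_i\le l_i$ for $i=1,\dots,n-1$.
\end{assumption}

\begin{remark}
In \cite{YS}, the first inequality is the hypothesis of Proposition 1. The second, written there for positive $g_i$, is the choice of $l_i$ made after (15). The proof of Theorem 1 in \cite{YS} uses both. Section~\ref{ex} shows that this assumption has to be read as part of that theorem.
\end{remark}

Let $k=\min_ik_i$ and $\eta=2\sum_{i=1}^nl_i\sigma_i$, and put
\[
\begin{aligned}
E(r,t)&=\exp\Big(-2k\int_r^t\mu(v)\,dv\Big),\\
\rho(t)&=E(0,t)\|z(0)\|^2+\int_0^tE(r,t)\eta(r)\,dr.
\end{aligned}
\]
The function $\rho$ depends only on the design parameters and the initial error.

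\begin{theorem}\label{main}
Let the plant (\ref{plant}) be controlled by (\ref{filter})--(\ref{control}), and let Assumptions \ref{a1}--\ref{a3} hold. Then the solution exists on $[0,\infty)$, all closed-loop signals are bounded, and $\|z(t)\|^2\le2\rho(t)$. For every $t\ge T$ the tracking error $z_1(t)$ lies in the bounded set
\[
\Omega_z=\Big\{y\in\mathbb R:\ y^2\le2\sup_{r\ge T}\rho(r)\Big\},
\]
and $z$, $s$ and $\zeta$ tend to zero as $t\to\infty$.
\end{theorem}

\textit{Proof:} Substituting $x_{i+1}=z_{i+1}+e_i+\alpha_i$ and (\ref{control}) into (\ref{plant}) gives
\[
\dot z_i=(Az)_i+g_ie_i-l_i\phi_i(\zeta_i)-\phi_i(s_i).
\]
Subtracting (\ref{comp}) leaves $\dot s_i=(As)_i-\phi_i(s_i)$.

Let $V=\|s\|^2+\|\zeta\|^2$. The off-diagonal part of $A$ is skew-symmetric, so $w^\top Aw\le-k\mu\|w\|^2$ for every $w$. Using $s_i\phi_i(s_i)\ge0$ and $|g_ie_i|\le l_i$, and then (\ref{soft}), we get
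\[
\dot V\le-2k\mu V+2\sum_{i=1}^nl_i\big(|\zeta_i|-\zeta_i\phi_i(\zeta_i)\big)\le-2k\mu V+\eta.
\]
Divide by $E(0,t)$ and integrate. As $V(0)=\|z(0)\|^2$, this gives $V\le\rho$. Now $E(r,t)\le1$ for $r\le t$, and $E(r,t)\le e^{-kt}$ for $r\le t/2$. Hence, with $C=\|z(0)\|^2+\int_0^\infty\eta$ and $z=s+\zeta$,
\begin{equation}\label{est}
\tfrac12\|z(t)\|^2\le V(t)\le\rho(t)\le Ce^{-kt}+\int_{t/2}^\infty\eta(r)\,dr.
\end{equation}

Thus $z$, $s$ and $\zeta$ are bounded. So are $\dot{\hat\alpha}_0=\dot x_d$ and $\dot{\hat\alpha}_i=-\mu e_i/\delta_i$. By (\ref{control}), every $\alpha_i$ is bounded, including $u$, and therefore so are $\hat\alpha_i=\alpha_i+e_i$ and $x_i=z_i+\hat\alpha_{i-1}$. A bounded maximal solution is global, so (\ref{est}) holds for all $t\ge0$. It gives $z_1(t)\in\Omega_z$ for $t\ge T$, and its right-hand side tends to zero. $\hfill\blacksquare$

\begin{remark}
The set $\Omega_z$ is easy to evaluate. Suppose that $\eta\le\Gamma$ (for nonincreasing $\sigma_i$, take $\Gamma=\eta(0)$), and let $p=2k(T+\epsilon)$. Then $E(r,T)=\big(\epsilon/(T+\epsilon-r)\big)^p$ for $r\le T$, and $\rho(t)\le\rho(T)+\Gamma/(2k\bar\mu)$ for $t\ge T$. Hence
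\[
\sup_{t\ge T}\rho(t)\le\frac{\|z(0)\|^2}{\bar\mu^{\,p}}+\Gamma\epsilon\Big(\frac1p+\int_1^{\bar\mu}v^{-p}\,dv\Big).
\]
With the other data fixed, this bound tends to zero with $\epsilon$, and it is $O(\epsilon)$ if $2kT>1$. The residual set is therefore adjustable, provided that Assumption~\ref{a3} holds for the chosen $\epsilon$.
\end{remark}

\begin{remark}
In Assumption~\ref{a2}, it suffices that the continuous functions $f_i$, $g_i$ and $1/g_i$ be bounded whenever $x_1,\dots,x_i$ are bounded. In the last paragraph of the proof, one then bounds the signals in the order $x_1,\alpha_1,\hat\alpha_1,x_2,\dots$. This admits the electromechanical plant simulated in \cite{YS}, whose $f_2$ and $f_3$ are unbounded.
\end{remark}

\section{Examples}\label{ex}
The proof above does not use this section. The examples explain why Theorem~\ref{main} lists Assumption~\ref{a3} and why its residual set differs from the one in \cite{YS}. Throughout, $f_i=0$ and $g_i=1$. The closed loop is then linear up to bounded terms, so its solutions are global.

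\begin{example}[Tracking can fail for every tuning]
Let $n=2$ and $x_d=(\sin^2t+e^{-2t})^{1/2}$. This reference is smooth, and $|x_d|,|\dot x_d|\le\sqrt2$. Suppose that $|u|\le U$ and $x_1-x_d\to0$. Since $\ddot x_1=u$,
\[
|x_1(m\pi+h)-2x_1(m\pi)+x_1(m\pi-h)|\le Uh^2.
\]
Letting the integer $m$ tend to infinity gives $2|\sin h|\le Uh^2$, which is false for small $h>0$. Without Assumption~\ref{a3}, the theorem therefore fails for every choice of parameters.

Boundedness of the filter error alone does not help. Put $a=k_2\bar\mu$, $b=k_1\bar\mu$ and $c=\bar\mu/\delta_1$. For $t\ge T$, up to bounded terms,
\[
\dot z_1=z_2+\hat\alpha_1,\quad\dot z_2=-z_1-az_2,\quad\dot{\hat\alpha}_1=-bcz_1-c\hat\alpha_1.
\]
The characteristic polynomial
\[
\lambda^3+(a+c)\lambda^2+(ac+bc+1)\lambda+abc+c
\]
is Hurwitz because $(a+c)(ac+bc+1)>abc+c$. So $e_1$ and $u$ are bounded, and yet $z_1\not\to0$.
\end{example}

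\begin{example}[Boundedness can fail]
Let $n=3$ and $x_d=0$. Fix $\bar\mu$, and take $k_1=4/\bar\mu$, $k_2=k_3=1/\bar\mu$ and $\delta_1=\delta_2=\bar\mu$. Then $X=[z_1,z_2,z_3,\hat\alpha_1,\hat\alpha_2]^\top$ satisfies $\dot X=B(\mu)X+d$, where $B$ is continuous, $d$ is bounded independently of $X(0)$, and
\[
B(\bar\mu)=\begin{bmatrix}
0&1&0&1&0\\
4&0&1&1&1\\
0&-1&-1&0&0\\
-4&0&0&-1&0\\
-5&-1&0&-1&-1
\end{bmatrix}.
\]
The characteristic polynomial is
\[
(\lambda+1)(\lambda^4+2\lambda^3+3\lambda^2+7\lambda+9).
\]
The first Routh column of the quartic is $1,2,-\frac12,43,9$, so there is an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>0$. Let $v$ be a corresponding left eigenvector. Then $v_3\ne0$, since otherwise columns $3,5,2,4$ of $vB(\bar\mu)=\lambda v$ would give $v=0$.

The initial state $x(0)=[0,0,N]^\top$ gives $X(0)=[0,0,N,0,0]^\top$. Choose $T$ small, keeping $T/\epsilon$ fixed. The transition matrix over $[0,T]$ is then close to the identity, so $vX(T)=\gamma N+O(1)$ with $\gamma\neq0$. For $t\ge T$, the scalar $y=vX$ obeys $\dot y=\lambda y+vd$. For large $N$ we have $|y(T)|>\sup|vd|/\operatorname{Re}\lambda$, and hence $|y(t)|\to\infty$.
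\end{example}

\begin{example}[The residual set]
The sets in \cite[(24), (26)]{YS} are computed as if $\mu=\bar\mu$ on $[0,T]$. Whether they are read as bounds on the errors or on the Lyapunov functions, they would give $z_1(T)=O(\sqrt\epsilon)$ as $\epsilon\to0$. Take $n=1$, so that Assumption~\ref{a3} holds trivially, and let $\sigma_1=e^{T-t}$. Then $\zeta_1\equiv0$ and $\dot z_1=-k\mu z_1-\phi_1(z_1)$, with $|\phi_1(y)|\le|y|$ on $[0,T]$. Hence
\[
|z_1(T)|\ge e^{-T}\bar\mu^{-k(T+\epsilon)}|z_1(0)|.
\]
For $z_1(0)\ne0$ the right-hand side has order $\epsilon^{kT}$, which contradicts that estimate when $kT<1/2$.
\end{example}

\section{Conclusions}
When the compensator gains dominate the filter errors, the single estimate (\ref{est}) yields boundedness, a residual set at the prescribed time and zero-error tracking for the design of Ye and Song. The domination condition cannot be dropped. Here, as in \cite{YS}, it is a hypothesis on the solution. Example 1 shows that a tuning rule guaranteeing it would need stronger assumptions on the reference.

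\end{document}
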